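# Sharp Approximation Ratios for a Nonsmooth Optimal Control Problem with an Upper Control Bound

Claude

*Autonomous unpublished manuscript*

**Abstract** Tracking problems for $-\triangle y+\lambda\max(0,y)=u+g$ with a distributed control $u\le q$ are studied, together with their smoothing and finite difference approximations. Global solutions can jump when the desired state and control vary, and we ask how much optimality must be given up to remove the jumps. The answer involves an explicit angle $\theta<\pi/2$. A globally convergent method is given whose limit is Lipschitz in the data and costs at most $\sec^2(\theta/2)<2$ times the optimal value. Every KKT point costs at most $\sec^2\theta$ times the optimal value. If there is no control bound, or if there is no smoothing and $\inf(q+g)>0$, then no continuous solution rule improves the first factor, and the second is also sharp. With a lower bound in place of the upper bound, no finite factor holds for KKT points of the five-point scheme when the parameters depend suitably on the mesh.

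**Key words.** Optimal control, nondifferentiability, smoothing approximation, continuous selection, approximation ratio

**AMS subject classifications.** 49K20, 49K40, 90C26, 41A65

## 1 Introduction

Chen [5] analyzed smoothing and finite difference approximations of a nonsmooth elliptic control problem. For a distributed control, the problem and its approximations can all be written as

$$
\begin{array}{ll}
\text{minimize} & J(y,u)=\frac12\|y-z_d\|^2+\frac{\alpha}{2}\|u-u_d\|^2\\[2pt]
\text{subject to} & Ay+\lambda\phi_\epsilon(y)=u+g,\qquad u\le q,
\end{array}\tag{1.1}
$$

where $\alpha,\lambda>0$, $\epsilon\ge0$, and

$$\phi_\epsilon(t)=\tfrac12\big(t+\sqrt{t^2+\epsilon^2}\big),\qquad \phi_0(t)=\max(0,t).$$

The function $g$ is bounded, and $q$ is either bounded or identically $+\infty$. The norm is that of a Hilbert space $\mathcal H$, and there are two cases.

- **Continuous case.** $\mathcal H=L^2(\Omega)$ for a bounded convex domain $\Omega\subset\mathbb R^N$, $N\le3$, and $A=-\triangle$ on $H^2(\Omega)\cap H^1_0(\Omega)$.
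- **Discrete case.** $\mathcal H=\mathbb R^n$ with $(y,v)=h^2y^Tv$, and $A$ is the five-point matrix with mesh size $h$ on the unit square.

We call $(z_d,u_d)\in\mathcal H\times\mathcal H$ the *data* and denote the optimal value by $J^*$.

Problem (1.1) is nonconvex in general. Its optimality conditions were studied in [4, 6], and Example 2.1 of [5], which has a scalar control, exhibits a KKT point that is not a solution. Pighin [14] constructed semilinear tracking problems with several global solutions. Christof and Hafemeyer [7] proved that global solutions cannot be selected continuously in the data for a large class of problems, including the unconstrained problem with the max term. In the other direction, Ahmad Ali, Deckelnick and Hinze [1, 2] showed for certain differentiable nonlinearities that a KKT point is a global solution if its adjoint state is small enough.

These results do not measure the loss in objective value. That loss matters, because a fixed number of steps of the smoothing SQP method in [5], from a fixed starting point, produces a control that depends continuously on the data. We therefore ask two questions. How close to optimal can a continuous solution rule be? How far from optimal can a KKT point be?

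Fix $A,\alpha,\lambda,\epsilon,g,q$. A *solution rule* is a map $\Psi$ from data to feasible points. It has *ratio* $\rho$ if $J(\Psi(z_d,u_d))\le\rho J^*$ for all data. Let $\mu$ be the smallest eigenvalue of $A$, and define $\theta\in(0,\pi/2)$ and two constants by

$$
\tan\theta=\frac{\sqrt\alpha\,\lambda}{1+\alpha\mu(\mu+\lambda)},\qquad
\rho_c=\frac1{\cos^2(\theta/2)},\qquad \rho_K=\frac1{\cos^2\theta}.\tag{1.2}
$$

Our sharpness statements use the following assumption.

**(S)** Either $q\equiv+\infty$, or $\epsilon=0$ and $\operatorname{ess\,inf}(q+g)>0$.

Some such assumption is necessary. If $\epsilon=0$ and $q+g\le0$, then all feasible states are nonpositive and (1.1) is convex.

We prove the following, in the continuous case and on every mesh.

1. There is a Lipschitz continuous rule with ratio $\rho_c<2$. It is computed by a sequence of convex programs that converges from every feasible point with a linear rate below $1/\sqrt2$ (Theorem 3.1). Under (S), no continuous rule has a smaller ratio (Theorem 2.1).
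2. Every KKT point and every local solution satisfies $J\le\rho_KJ^*$. Under (S), the constant is sharp (Theorem 2.2).

The upper estimates need no smallness of the data and no assumption on the zero set of the state. In the sharpness statements both $z_d$ and $u_d$ are allowed to vary. To our knowledge, neither constant has been determined before, even without the control bound. Table 1 gives some values. Its first row uses parameters from the experiments in [5].

Table 1: The constants (1.2) on the unit square, $\mu=2\pi^2$

| $\alpha$ | $\lambda$ | $\rho_c$ | $\rho_K$ |
|---|---|---|---|
| $10^{-2}$ | $12.8$ | $1.007$ | $1.030$ |
| $10^{-4}$ | $10^3$ | $1.55$ | $12.0$ |
| $10^{-6}$ | $10^5$ | $1.94$ | $1131$ |

The proofs use Minty's parametrization of a monotone graph [13], with a suitably chosen rotation. Because $\phi_\epsilon$ is convex and the control is bounded from *above*, the feasible parameters form a convex set. The direction of the bound is essential. With $u\ge q$, and with $\alpha$ and $\lambda$ depending on the mesh, the five-point scheme can have a strict local solution of positive cost although $J^*=0$ (Example 2.1).

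Several other ideas have earlier sources. Estimate (2.7) is a nearness condition in the sense of Campanato [3], and our iteration is a projection method of the type used in [12]. Angles between tangents are central to Chavent's theory of nonlinear least squares [8]. Topological obstructions to continuous near-best approximation are studied in [11]. Constant-factor guarantees for stationary points are known in submodular maximization [10].

Section 2 describes the feasible set and proves the results on continuous rules and KKT points. Section 3 presents the method. Example 2.1 is verified in the Appendix.

## 2 Approximation ratios

We use the following standard properties of $A$; see [9] for the regularity on convex domains. The operator is self-adjoint and has an orthonormal basis of bounded eigenfunctions $e_1,e_2,\dots$, with $e_1>0$. The eigenvalues satisfy $0<\mu=\mu_1\le\mu_2\le\cdots$, and $\mu_i\to\infty$ in the continuous case. For bounded $a\ge0$, the operator $(A+a)^{-1}$ preserves pointwise inequalities. Finally, $\|y\|_\infty\le\text{const}\,\|Ay\|$.

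Adding $g$ to $u,u_d,q$ reduces (1.1) to the case $g=0$. Multiplying $A,\lambda,u,u_d,q$ by $\sqrt\alpha$ then reduces it to $\alpha=1$. Neither step changes $J$ or $\theta$. In the proofs of Sections 2 and 3 we therefore take $g=0$ and $\alpha=1$. With $x=(y,u)$ and $\xi=(z_d,u_d)$, we have

$$2J(x)=\|x-\xi\|^2 .$$

### 2.1 The feasible set

Let $\theta_1=\arctan\mu$ and $\theta_2=\arctan(\mu+\lambda)$, so that $\theta=\theta_2-\theta_1$. Set

$$
c=\cos\frac{\theta_1+\theta_2}{2},\quad s=\sin\frac{\theta_1+\theta_2}{2},\quad \tau=\frac cs,\quad k=\tan\frac\theta2,\quad \sigma=\sin\frac\theta2 .
$$

Then $c,s>0$, $k<1$ and $\sigma^2=k^2/(1+k^2)<1/2$. We use the rotated coordinates

$$[w,v]=(cw-sv,\ sw+cv),$$

which preserve the scalar product of $\mathcal H\times\mathcal H$.

For $w\in\mathcal H$, let $y(w)$ be the unique solution of the strongly monotone equation

$$(A+\tau)y+\lambda\phi_\epsilon(y)=w/s.\tag{2.1}$$

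Define

$$T(w)=\tau w-y(w)/s,\qquad X(w)=[w,T(w)].$$

Substitution gives

$$X(w)=\big(y,\ (w-cy)/s\big)=\big(y,\ Ay+\lambda\phi_\epsilon(y)\big),\qquad y=y(w).$$

Thus $X$ maps $\mathcal H$ bijectively onto the solutions of the state equation, with inverse $w=cy+su$. The feasible set of (1.1) is $X(W)$, where

$$W=\{w\in\mathcal H\mid sw+cT(w)\le q\}.$$

A *slope* is a measurable function, or a grid function, $\chi$ with values in $[0,1]$. For a slope $\chi$ put

$$T_\chi=\tau I-s^{-2}(A+\lambda\chi+\tau)^{-1},\qquad X_\chi d=[d,T_\chi d].$$

The same substitution shows that

$$X_\chi d=(\delta y,\delta u)\quad\text{satisfies}\quad \delta u=(A+\lambda\chi)\delta y=sd+cT_\chi d.\tag{2.2}$$

**Lemma 2.1** *For $w,\bar w\in\mathcal H$ there is a slope $\chi$ such that*

$$X(w)-X(\bar w)=X_\chi(w-\bar w).\tag{2.3}$$

*If $\bar\chi$ is a slope with $\bar\chi\in\partial\phi_\epsilon(y(\bar w))$ pointwise, then*

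$$T(w)\ge T(\bar w)+T_{\bar\chi}(w-\bar w)\quad\text{pointwise}.\tag{2.4}$$

*The set $W$ is nonempty, closed and convex, and*

$$W=\{cy+su\mid Ay+\lambda\phi_\epsilon(y)\le u\le q\}.\tag{2.5}$$

**Proof:** Let $y=y(w)$ and $\bar y=y(\bar w)$. Since $\phi_\epsilon$ is nondecreasing and 1-Lipschitz, $\phi_\epsilon(y)-\phi_\epsilon(\bar y)=\chi(y-\bar y)$ for a slope $\chi$. Subtracting the two equations (2.1) gives (2.3).

By convexity, $\phi_\epsilon(y)-\phi_\epsilon(\bar y)\ge\bar\chi(y-\bar y)$. Hence

$$(A+\lambda\bar\chi+\tau)(y-\bar y)\le(w-\bar w)/s .$$

Applying the order-preserving inverse gives (2.4).

Clearly $W$ is contained in the right side of (2.5). Conversely, let $Ay+\lambda\phi_\epsilon(y)\le u\le q$ and $w=cy+su$. Then $y$ is a subsolution of (2.1), so $(A+\lambda\chi+\tau)(y(w)-y)\ge0$ for a slope $\chi$, and $y(w)\ge y$. The control of $X(w)$ therefore satisfies $(w-cy(w))/s\le u\le q$. This proves (2.5).

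By (2.5), $W$ is a linear image of a convex set. It is closed because $T$ is Lipschitz by (2.3). It is nonempty because the control $\min(0,q)$ is admissible. ∎

Let $T_0$ and $T_1$ belong to the constant slopes $0$ and $1$, and set

$$C=\tfrac12(T_0+T_1),\qquad K=\tfrac12(T_1-T_0),\qquad Bd=[(1+k^2)d,\ Cd].$$

The operators $C$ and $K$ are diagonal in the basis $(e_i)$. The eigenvalues of $K$ are

$$k_i=\frac{\lambda}{2s^2(\mu_i+\tau)(\mu_i+\lambda+\tau)}.$$

They are nonincreasing, and they tend to zero in the continuous case.

**Lemma 2.2** *We have $T_0e_1=-ke_1$, $T_1e_1=ke_1$, $Ce_1=0$ and $k_1=k$. For every slope $\chi$ and all $a,d\in\mathcal H$,*

$$|((T_\chi-C)d,a)|\le(Kd,d)^{1/2}(Ka,a)^{1/2}\le k\|d\|\|a\|,\tag{2.6}$$

$$\|X_\chi d-Bd\|\le\sigma\|Bd\|.\tag{2.7}$$

**Proof:** For $0<\beta<\pi/2$,

$$\tau-\frac1{s^2(\tan\beta+\tau)}=\frac{c\tan\beta-s}{c+s\tan\beta}=\tan\Big(\beta-\frac{\theta_1+\theta_2}2\Big).$$

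Taking $\beta=\theta_1$ and $\beta=\theta_2$ gives the first assertions.

Inversion reverses the order of positive definite operators, so $T_0\preceq T_\chi\preceq T_1$ as quadratic forms. Thus $M=T_\chi-C$ satisfies $-K\preceq M\preceq K$. Polarization gives $2|(Md,a)|\le(Kd,d)+(Ka,a)$. Replacing $(d,a)$ by $(td,a/t)$ and minimizing over $t>0$ proves (2.6). Finally,

$$\|X_\chi d-Bd\|^2=k^4\|d\|^2+\|Md\|^2\le k^2(1+k^2)\|d\|^2\le\sigma^2\|Bd\|^2,$$

because $\|Bd\|\ge(1+k^2)\|d\|$. ∎

We write $\angle(a,b)\in[0,\pi]$ for the angle between nonzero vectors. Angles satisfy the triangle inequality.

**Lemma 2.3** *Let $0\le\beta<\pi/2$, and let $a,b,r$ be vectors in a Hilbert space with $b\ne0$.*

*(i) If $\|a-b\|\le\sin\beta\,\|b\|$, then $a\neq0$ and $\angle(a,b)\le\beta$.*

*(ii) If $a\ne0$, $\angle(a,b)\le\beta$ and $(r,b)\le0$, then $\|r-a\|\ge\cos\beta\,\|r\|$.*

**Proof:** In (i), $2(a,b)\ge\|a\|^2+\cos^2\beta\,\|b\|^2\ge2\cos\beta\,\|a\|\|b\|$. In (ii) we may assume $r\ne0$. Then $\angle(r,a)\ge\pi/2-\beta$, so

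$$\|r-a\|^2\ge\|r\|^2-2\sin\beta\,\|r\|\|a\|+\|a\|^2\ge\cos^2\beta\,\|r\|^2.\qquad∎$$

### 2.2 Continuous solution rules

For $\epsilon=0$, the set $X(\mathcal H)$ is a cone. We construct a family of data for which the cone always contains a point much better than its vertex. We then show that any continuous rule does essentially no better than the vertex for some member of the family.

Let $E_m=\operatorname{span}\{e_1,\dots,e_m\}$, and let $\mathcal B$ be its closed unit ball. In the discrete case we take $m=n$ and put $k_{n+1}=0$. Define

$$\xi(a)=Ba+[0,e_1]=[(1+k^2)a,\ Ca+e_1],\qquad a\in\mathcal B .$$

Since $Ce_1=0$, the vectors $Ba$ and $[0,e_1]$ are orthogonal. Hence

$$\|\xi(a)\|^2=\|Ba\|^2+1.\tag{2.8}$$

**Lemma 2.4** *Let $\epsilon=0$.*

*(i) For each $a\in\mathcal B$ there is $w_a\in2\mathcal B$ with*
$$\|\xi(a)-X(w_a)\|\le\cos(\theta/2)\,\|\xi(a)\|.$$

*(ii) For each continuous $\psi:\mathcal B\to\mathcal H$ there is $a\in\mathcal B$ with*
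$$\|\xi(a)-X(\psi(a))\|^2\ge(1-kk_{m+1})\,\|\xi(a)\|^2 .$$

**Proof:** (i) Put $R(w)=T(w)-Cw$. Since $T(0)=0$, (2.3) and (2.6) give $\|R(w)\|\le k\|w\|$. At $\bar w=0$, both constant slopes are allowed in (2.4), so $T(w)\ge T_0w$ and $T(w)\ge T_1w$. Testing with $e_1>0$ yields

$$(R(w),e_1)=(T(w),e_1)\ge k|(w,e_1)|.$$

Let $a_1=(a,e_1)$. Choose $t$ with $|t|=k/(1+k^2)$ and $ta_1\ge0$, and set $w_a=a+te_1$. Then

$$\xi(a)-X(w_a)=[k^2a-te_1,\ e_1-R(w_a)],$$

and

$$
\begin{aligned}
\|k^2a-te_1\|^2&=k^4\|a\|^2-2k^2ta_1+t^2,\\
\|e_1-R(w_a)\|^2&\le1-2k|t|+k^2\big(\|a\|^2+2ta_1+t^2\big).
\end{aligned}
$$

Adding these, we obtain

$$\|\xi(a)-X(w_a)\|^2\le k^2(1+k^2)\|a\|^2+\frac1{1+k^2}\le\sigma^2\|Ba\|^2+\cos^2(\theta/2).$$

The assertion follows from $\sigma<\cos(\theta/2)$ and (2.8).

(ii) Let $P_m$ be the orthogonal projection onto $E_m$, and let $\Pi_{\mathcal B}$ be the metric projection onto $\mathcal B$. By Brouwer's theorem, the map $a\mapsto\Pi_{\mathcal B}(a-P_m\psi(a))$ has a fixed point $a$. At this point $-P_m\psi(a)$ lies in the normal cone of $\mathcal B$. Therefore

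$$w:=\psi(a)=-ta+w',\qquad w'\perp E_m,\quad t\ge0,$$

where $t=0$ unless $\|a\|=1$. Write $\xi=\xi(a)$. Applying (2.3) twice, we find slopes $\chi,\chi'$ with

$$X(w)=-tX_\chi a+X_{\chi'}w'.$$

If $t>0$, then $\|Ba\|\ge1$, so $\|\xi\|\le\sqrt2\|Ba\|$ by (2.8). In that case (2.7) gives

$$(\xi,X_\chi a)\ge\|Ba\|^2-\sigma\|Ba\|\|\xi\|\ge0 .$$

Moreover, $a$ and $Ca+e_1$ belong to $E_m$, whereas $w'$ and $Cw'$ are orthogonal to $E_m$. Using (2.6) and $\|w'\|\le\|w\|\le\|X(w)\|$, we get

$$(\xi,X(w))\le(\xi,X_{\chi'}w')=\big(Ca+e_1,(T_{\chi'}-C)w'\big)\le\sqrt{kk_{m+1}}\,\|\xi\|\,\|X(w)\|.$$

Expanding $\|\xi-X(w)\|^2$ and minimizing over the value of $\|X(w)\|$ completes the proof. ∎

**Theorem 2.1** *Suppose that (S) holds. If a continuous solution rule for (1.1) has ratio $\rho$, then $\rho\ge\rho_c$.*

**Proof:** Let $\Psi$ be the rule. We apply it to the data $r\xi(a)$ with $r>0$. Throughout this proof, $X$ denotes the map for $\epsilon=0$.

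First let $\epsilon=0$ and $\operatorname{ess\,inf}q>0$. For $w\in2\mathcal B$, the functions $w$ are uniformly bounded. So are the functions $y(w)$, because $\|Ay(w)\|$ is bounded by (2.1). Hence the controls of the points $X(w_a)$ are uniformly bounded, and we can fix $r$ so small that all points $rX(w_a)$ are feasible.

Since $X(\mathcal H)$ is a cone and $X^{-1}$ is continuous, we can write $\Psi(r\xi(a))=rX(\psi(a))$ with $\psi$ continuous. At the point $a$ from Lemma 2.4(ii), the two parts of the lemma give

$$\rho\ge(1-kk_{m+1})\rho_c.\tag{2.9}$$

Now let $q\equiv+\infty$ and $\epsilon>0$. The map

$$(y,u)\mapsto\big(y,\ u-\lambda(\phi_\epsilon(y)-\phi_0(y))\big)$$

is a continuous bijection from the feasible set onto $X(\mathcal H)$. It moves each point by at most $\delta=\lambda\epsilon\|1\|/2$. We compose $\Psi$ with this map and apply Lemma 2.4. For every $r>0$ we obtain $a\in\mathcal B$ such that

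$$r\sqrt{1-kk_{m+1}}\,\|\xi(a)\|-\delta\le\|\Psi(r\xi(a))-r\xi(a)\|\le\sqrt\rho\,\big(r\cos(\theta/2)\|\xi(a)\|+\delta\big).$$

Dividing by $r\|\xi(a)\|\ge r$ and letting $r\to\infty$ gives (2.9) again.

In the discrete case $k_{m+1}=0$. In the continuous case we let $m\to\infty$. ∎

Thus, without a control bound, no choice of the smoothing parameter lowers the best ratio of a continuous rule.

### 2.3 KKT points

We call a feasible point $(\bar y,\bar u)$ a *KKT point* if there are a slope $\chi$ and a function $p$ such that

$$
\begin{gathered}
\chi\in\partial\phi_\epsilon(\bar y)\ \text{pointwise},\qquad (A+\lambda\chi)p=\bar y-z_d,\\
\big(p+\alpha(\bar u-u_d),\,u-\bar u\big)\ge0\quad\text{for all }u\le q.
\end{gathered}\tag{2.10}
$$

For $\epsilon>0$ this is the usual first order system. For $\epsilon=0$ it includes the KKT system of [5], in which $\chi$ is the indicator function of $\{\bar y>0\}$. Local solutions are understood in the norm of $\mathcal H\times\mathcal H$.

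**Theorem 2.2** *Every KKT point and every local solution $(\bar y,\bar u)$ of (1.1) satisfies*

$$J(\bar y,\bar u)\le\rho_KJ^*=\Big(1+\frac{\alpha\lambda^2}{(1+\alpha\mu(\mu+\lambda))^2}\Big)J^*.\tag{2.11}$$

*Under (S), no smaller constant is valid for all data and all KKT points. If in addition $\epsilon=0$, no smaller constant is valid even for those KKT points that are strict local solutions.*

**Proof:** Let $\bar x=(\bar y,\bar u)=X(\bar w)$. Take $w\in W$ with $d=w-\bar w\ne0$. We first find a vector $t$ such that

$$\|t-Bd\|\le\sigma\|Bd\|,\qquad(\xi-\bar x,t)\le0.\tag{2.12}$$

For a KKT point take $t=X_\chi d=(\delta y,\delta u)$, with $\chi$ from (2.10). The first inequality is (2.7). By (2.2) and (2.4),

$$\bar u+\delta u=sw+c\big(T(\bar w)+T_\chi d\big)\le sw+cT(w)\le q.$$

So $\bar u+\delta u$ is allowed in (2.10), and

$$(\bar x-\xi,t)=((A+\lambda\chi)p,\delta y)+(\bar u-u_d,\delta u)=(p+\bar u-u_d,\delta u)\ge0.$$

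For a local solution put $t_\eta=(X(\bar w+\eta d)-\bar x)/\eta$. By (2.3) and (2.7), $\|t_\eta-Bd\|\le\sigma\|Bd\|$. Since $W$ is convex, local optimality gives $2(\xi-\bar x,t_\eta)\le\eta\|t_\eta\|^2$ for small $\eta>0$. Any weak accumulation point of $t_\eta$ as $\eta\downarrow0$ satisfies (2.12).

By (2.3), (2.7) and Lemma 2.3(i), both $t$ and $X(w)-\bar x$ make an angle of at most $\theta/2$ with $Bd$. The angle between them is therefore at most $\theta$. Lemma 2.3(ii) gives

$$\|\xi-X(w)\|\ge\cos\theta\,\|\xi-\bar x\|,$$

which proves (2.11).

For sharpness, consider the unit vectors

$$a_i=(\cos\theta_i\,e_1,\ \sin\theta_i\,e_1),\quad i=1,2,\qquad \nu=(-\sin\theta_1\,e_1,\ \cos\theta_1\,e_1).$$

First let $\epsilon=0$ and ignore the control bound. Nonpositive multiples of $a_1$ and nonnegative multiples of $a_2$ satisfy the state equation. For $\delta>0$ take

$$\bar x=-\delta a_1,\qquad \xi=\bar x+\nu,\qquad \tilde x=\sin\theta\,a_2.$$

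Then (2.10) holds with $\chi=0$ and $p=\cos\theta_1\,e_1$. Since $(\nu,a_2)=\sin\theta$,

$$\|\xi-\bar x\|=1,\qquad\|\xi-\tilde x\|\le\cos\theta+\delta.\tag{2.13}$$

To see that $\bar x$ is a strict local solution, let $x=(y,u)$ satisfy the state equation and put $v=y-\bar y$. Then $x-\bar x=(v,Av+\lambda\max(0,y))$. As $\nu$ is orthogonal to the graph of $A$,

$$\|x-\xi\|^2-1=\|x-\bar x\|^2-2\lambda\cos\theta_1\,(e_1,\max(0,y)).$$

Let $\delta'=\delta\cos\theta_1$. On $\{y>0\}$ we have $\delta'e_1<v$ and $y<v$. Since $e_1>0$, it follows that

$$(e_1,\max(0,y))\le\frac{\|v\|_\infty^2}{\delta'}\operatorname{meas}\{\delta'e_1<\|v\|_\infty\}=o(\|v\|_\infty^2),$$

where a grid node has measure $h^2$. Also $\max(0,y)\le|v|$, so $\|v\|_\infty\le\text{const}\,\|Av\|\le\text{const}\,\|x-\bar x\|$. This proves strict local optimality.

If $\operatorname{ess\,inf}q>0$, multiplying $\bar x,\xi,\tilde x$ by a small positive number makes $\bar x$ and $\tilde x$ feasible. Letting $\delta\downarrow0$ in (2.13) proves sharpness for $\epsilon=0$.

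Finally, let $\epsilon>0$ and $q\equiv+\infty$. Let $\bar x_r$ and $\tilde x_r$ be the feasible points whose states are $r$ times those of $\bar x$ and $\tilde x$. With $p$ as above, put

$$\chi_r=\phi_\epsilon'(r\bar y),\qquad \xi_r=\bar x_r+r\big(-(A+\lambda\chi_r)p,\ p\big).$$

Then $\bar x_r$ is a KKT point for the data $\xi_r$, with adjoint state $rp$. As $r\to\infty$, $\chi_r\to0$ pointwise. By dominated convergence, $(\bar x_r,\tilde x_r,\xi_r)/r\to(\bar x,\tilde x,\xi)$. Sharpness again follows from (2.13). ∎

From (1.2) we obtain one bound independent of $\alpha$ and one independent of $\lambda$:

$$\rho_K\le1+\frac{\lambda^2}{4\mu(\mu+\lambda)},\qquad \rho_K<1+\frac1{\alpha\mu^2}.$$

If the smoothing SQP method of [5] converges, its limit satisfies (2.10). For $h\le1/10$ we have $\mu=8h^{-2}\sin^2(\pi h/2)>19.5$. For such meshes and every pair $(\alpha,\lambda)$ tested in [5], the limit is therefore within $3.1\%$ of the global optimal value of the smoothed problem, whatever the data.

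Theorem 2.2 also shows that every KKT point is a global solution when $J^*=0$. This conclusion fails if the control bound is reversed.

**Example 2.1** Consider the discrete case with $\epsilon=0$, $g=0$ and the constraint $u\ge q$. Let $h$ be sufficiently small, let $\alpha=h^4/100$, and let $\lambda$ be sufficiently large, depending on $h$. Then there are $q,z_d,u_d$ for which $J^*=0$, but some strict local solution has $J>0$. This local solution is a KKT point, and its state has no zero component.

Adding an inactive upper bound gives the same conclusion for two-sided bounds. We make no corresponding claim for the continuous case.

## 3 A method that attains the best ratio

The smoothing SQP method linearizes the state equation at the current iterate. The following method uses the fixed operator $B$ in place of the derivative of $X$. It applies to $\epsilon=0$ as well as to $\epsilon>0$.

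**Fixed linearization method**

Choose a feasible point $x^0=(y^0,u^0)$ and put $w^0=cy^0+su^0$. For $j\ge0$, let $w^{j+1}$ be the unique solution of

$$
\begin{array}{ll}
\text{minimize}&\|x^j+B(w-w^j)-\xi\|^2\\
\text{subject to}&w\in W.
\end{array}\tag{3.1}
$$

Then solve (2.1) to obtain $x^{j+1}=X(w^{j+1})$.

All iterates are feasible. For $\epsilon=0$, (2.5) allows the constraint in (3.1) to be written as

$$w=cy+su,\qquad Ay\le u,\qquad Ay+\lambda y\le u,\qquad u\le q,$$

so that (3.1) is a convex quadratic program.

**Theorem 3.1** *For all data $\xi$, the iterates converge to a feasible point $\Psi(\xi)$ that does not depend on $x^0$. In the norm $\|(y,u)\|^2=\|y\|^2+\alpha\|u\|^2$, we have*

$$\|x^j-\Psi(\xi)\|\le6\sin^j(\theta/2)\,\|x^0-\Psi(\xi)\|,\tag{3.2}$$

$$J(\Psi(\xi))\le\rho_cJ^*,\tag{3.3}$$

$$\|\Psi(\xi)-\Psi(\xi')\|\le\sqrt{\rho_c}\,\|\xi-\xi'\|.\tag{3.4}$$

*Under (S), $\rho_c$ is therefore the smallest ratio of a continuous solution rule.*

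**Proof:** The operator $B$ is bounded and bounded below, so $BW$ is closed and convex by Lemma 2.1. Let $\Pi$ be the metric projection onto $BW$. Then (3.1) reads

$$Bw^{j+1}=\Pi\big(\xi+Bw^j-X(w^j)\big).$$

Since $\Pi$ is nonexpansive, (2.3) and (2.7) show that $Bw^j\mapsto Bw^{j+1}$ is a contraction of $BW$ with factor $\sigma$. Let $B\hat w$ be its fixed point, and put $\Psi(\xi)=X(\hat w)$. The same two relations give

$$(1-\sigma)\|B(w-\hat w)\|\le\|X(w)-X(\hat w)\|\le(1+\sigma)\|B(w-\hat w)\|.$$

As $(1+\sigma)/(1-\sigma)<6$, this proves (3.2).

The fixed point satisfies

$$\big(\xi-X(\hat w),\ B(w-\hat w)\big)\le0\qquad\text{for all }w\in W.\tag{3.5}$$

For $w\ne\hat w$, Lemma 2.3(i) shows that the angle between $X(w)-X(\hat w)$ and $B(w-\hat w)$ is at most $\theta/2$. Lemma 2.3(ii) then gives

$$\|\xi-X(w)\|\ge\cos(\theta/2)\,\|\xi-X(\hat w)\|,$$

which is (3.3).

Let $\hat w'$ belong to the data $\xi'$, and suppose that $d=\hat w-\hat w'\ne0$. Adding the two inequalities (3.5) and using the same angle bound, we find

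$$\cos(\theta/2)\,\|\Psi(\xi)-\Psi(\xi')\|\,\|Bd\|\le\big(\Psi(\xi)-\Psi(\xi'),Bd\big)\le(\xi-\xi',Bd).$$

This proves (3.4). The last assertion follows from Theorem 2.1. ∎

The point $\Psi(\xi)$ is characterized by (3.5), not by the KKT system. A feasible descent method started there retains the bound (3.3), although its limit may depend discontinuously on the data.

When $\alpha\to0$ and $\sqrt\alpha\lambda\to\infty$, we have $\rho_K\to\infty$ and $\rho_c\to2$. Hence $2$ is the smallest ratio that continuous rules can achieve uniformly in the parameters, while KKT points admit no such uniform ratio.

## Appendix: Proof of Example 2.1

Multiply $A,\lambda,u,u_d,q$ by $h^2$. Then $A$ has the stencil $4,-1,-1,-1,-1$, and the weight of the control becomes $\alpha=1/100$. Label the nodes by integer pairs, with the origin at a node nearest the centre of the square. Put

$$n_i=(i,0)\quad(0\le i\le4),\qquad Q=\{0,\dots,4\}\times\{-1,1\},\qquad S=Q\cup\{n_0,\dots,n_4\}.$$

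Let $P$ be the set of remaining interior nodes, which is connected for small $h$. The only neighbour of $n_0$ in $P$ is $\ell=(-1,0)$, and the only neighbour of $n_4$ in $P$ is $\ell'=(5,0)$. For a grid function $v$ we write $v_i=v(n_i)$.

**1. A Green's function estimate.** Let $G$ be the inverse of the principal submatrix of $A$ indexed by $P$. It is symmetric and has positive entries. The number $G(j,\ell)$ is the probability that simple random walk from $j$ first leaves $P$ at $n_0$. Likewise, $G(j,\ell')$ is the probability that it first leaves at $n_4$. In particular, $\gamma=G(\ell,\ell)\in(0,1]$.

The block $S$ is surrounded by a ring of 20 nodes. From any node of the ring, each of $n_0,n_4$ can be reached in at most 11 steps without entering $S$ earlier. For a fixed $j\notin S$, recurrence of the planar walk shows that the probability of reaching the ring before the outer boundary tends to one as $h\to0$. Hence the lower limits of $G(j,\ell)$ and $G(j,\ell')$ are at least $4^{-11}$. By Fatou's lemma,

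$$\Gamma=\sum_{j\in P}G(\ell,j)G(j,\ell')\to\infty\qquad\text{as }h\to0.$$

Fix $h$ so small that $\Gamma\ge20000$.

**2. A linear system.** Let $\chi$ be the indicator function of $Q\cup\{n_4\}$. For grid functions $p,b$ put $\zeta=Ab+100p$, and consider the $2n$ linear equations

$$
\begin{gathered}
(A+\lambda\chi)p=b,\qquad Ab=0\ \text{ on }P,\qquad \zeta+\lambda b=0\ \text{ on }Q,\\
b_0=-\lambda^{-1/2},\quad b_1=-900,\quad p_2=-5,\quad p_3=-1,\quad\zeta_3=0 .
\end{gathered}\tag{A.1}
$$

Divide by $\lambda$ those equations in which $\lambda$ multiplies an unknown, and let $\lambda\to\infty$. These equations become $p=0$ on $Q\cup\{n_4\}$ and $b=0$ on $Q$. The equation for $b_0$ becomes $b_0=0$.

We solve the limit system in terms of $\kappa=b_4$. The equations at $n_3,n_2,n_1,n_0$ give successively

$$b_3=1,\quad b_2=-96-\kappa,\quad p_1=77+\kappa,\quad p_0=1213+4\kappa,\quad p(\ell)=4775+15\kappa.$$

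The equations on $P$ give

$$b=\kappa G(\cdot,\ell'),\qquad p=p_0\,G(\cdot,\ell)+\kappa\,(G^2)(\cdot,\ell')\qquad\text{on }P.$$

The two expressions for $p(\ell)$ agree exactly when

$$\kappa=\frac{4775-1213\gamma}{\Gamma+4\gamma-15}\in\Big(0,\frac14\Big).$$

Thus the limit system has exactly one solution, and its matrix is nonsingular. At this solution $p>0$ and $0<b\le\kappa$ on $P$, and

$$\zeta_0\ge900-\kappa+100p_0,\quad \zeta_1=4196+101\kappa,\quad\zeta_2=15-4\kappa,\quad\zeta_4\le4\kappa-1 .$$

For large $\lambda$, system (A.1) is therefore uniquely solvable, and its solution converges to the one just found. Since $\zeta$ stays bounded and $\lambda b_0=-\sqrt\lambda$, for large $\lambda$ we have

$$p>0\ \text{ on }P,\qquad 0<\zeta_i<-\lambda b_i\quad(i=0,1,2),\qquad 0<-\zeta_4<\lambda b_4.\tag{A.2}$$

**3. The data.** With the solution of (A.1), define

$$
\bar y=\begin{cases}
-|b|-1&\text{on }P\cup\{n_3\},\\
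|b|+1&\text{on }Q,\\
b+\zeta/\lambda&\text{at }n_0,n_1,n_2,\\
-\zeta/\lambda&\text{at }n_4,
\end{cases}
\qquad\qquad z_d=\bar y-b .
$$

Let $\bar u$ and $u_d$ be the controls that produce the states $\bar y$ and $z_d$, and set $q=\min(\bar u,u_d)$. Both pairs are feasible. Hence $J^*=0$, while $J(\bar y,\bar u)>0$ because $b\ne0$.

By (A.2), $\bar y$ has no zero component, and $\chi$ is the indicator function of $\{\bar y>0\}$. Checking the four cases in the definition of $\bar y$, with (A.1) and (A.2), gives

$$\lambda\big(\max(0,\bar y)-\max(0,z_d)\big)=\begin{cases}0&\text{on }P,\\-\zeta&\text{on }S.\end{cases}$$

Adding $Ab$, we find that $\bar u-u_d=0$ on $P$ and $\bar u-u_d=-100p$ on $S$.

The first equation of (A.1) is the adjoint equation $(A+\lambda\chi)p=\bar y-z_d$. The function $p+(\bar u-u_d)/100$ vanishes on $S$ and is positive on $P$, where $\bar u=q$. So $(\bar y,\bar u)$ is a KKT point for the constraint $u\ge q$.

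Near this point the signs of the state components are fixed, and the problem coincides with a strictly convex quadratic program. The KKT point is therefore a strict local solution. ∎
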